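# Controlling Low-dimensional Latent Dynamics without Learning the High-dimensional Observer: Minimax Costs and Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Talebi and Li showed that identifying a linear time-invariant (LTI) system with $n$ noisy outputs takes a number of samples linear in $n$, because the column space of the observer is unknown. We ask whether a feedback controller must pay the same price, and show that it need not. For a fixed minimal latent system, we determine the minimax quadratic cost of $T$ steps of control through an unknown column space, up to constant factors, for all $n$ and $T$. After a transient, the cost per step has order $(1+n/T)^\kappa$. Here $\kappa=0$ for stable dynamics, $\kappa=\frac{2k-1}{4k-1}$ for marginal dynamics whose largest unit-circle Jordan block has size $k$, and $\kappa=\frac12$ for unstable dynamics. In the unstable case with $\log n\ll T\ll n$, the total cost is $(\gamma+o(1))\sqrt{nT}$, where $\gamma$ is a limit of semidefinite programs. For a scalar system with pole $a$ and unit state cost, $\gamma=\sqrt{2(a^2-1)}$. In this regime, every estimate of the column space computed from an optimal controller's data is asymptotically orthogonal to the truth.

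## 1 Introduction

Large sensor arrays often watch a process with few degrees of freedom, and the process may be better understood than the sensors. In motor cortex, for example, the latent dynamics persist while the recorded neurons change (Gallego et al., 2020). A basic model is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=\Phi C_0x_t+\eta_t. \tag{1}$$

The latent model $(A,B,C_0)$ has fixed size, while $y_t\in\mathbb R^n$ is high-dimensional. The orthonormal columns of $\Phi$ span the column space of the observer $C=\Phi C_0$.

Zhang, Talebi and Li (2024) identify stable systems of this form by estimating the column space and projecting onto it. They also prove that $\Omega(n/\epsilon^2)$ samples are necessary, using systems that differ only in their observers. This suggests that a controller must first excite the state with total energy of order $n$, and only then close the loop. We ask:

*How much does it cost to control the latent state through an unknown column space, and must that space ever be learned?*

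**Contributions.** Let $J^*(n,T)$ be the minimax expected quadratic cost. Let $\mathcal P_T(\theta)$ be the cumulative error of the Kalman filter that knows $\Phi$ but faces sensor noise of variance $\theta$. Our first result (Theorems 3.2 and 4.1) is

$$J^*(n,T)\asymp\inf_{\theta\ge1}\Big\{\frac n\theta+\mathcal P_T(\theta)\Big\}. \tag{2}$$

In words, latent energy $n/\theta$ buys the equivalent of a known observer with noise level $\theta$, and no policy does better. Corollary 4.2 evaluates (2):

| Latent dynamics | Order of $J^*(n,T)$ for $T\le n$, after a transient |
|---|---|
| stable | $T$ |
| integrator | $n^{1/3}T^{2/3}$ |
| double integrator | $n^{3/7}T^{4/7}$ |
| unstable | $n^{1/2}T^{1/2}$ |

Our second result is the exact leading constant for unstable systems (Corollary 4.3). It is attained by a controller that keeps recalibrating its projection on its own control errors, yet never learns the column space (Proposition 4.4). Finally, we find the optimal overshoot, and show that the order $\sqrt{nT}$ persists when the latent model is also unknown (Section 5).

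*Notations:* Constants $c,c_1,\dots$, and those hidden by $\lesssim$ and $\asymp$, depend only on the latent model, the process noise covariance and the cost weights. The value of $c$ may change between lines. For a sequence, $\|x\|$ is its $\ell_2$ norm over the time interval under discussion. For a matrix, $\|\cdot\|$ is the operator norm and $\rho(\cdot)$ is the spectral radius. We write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and $\oplus$ forms block diagonal matrices.

### 1.1 Other Related Works

**Learning to Stabilize.** The closest guarantee we know is Theorem 5.3 of Zhang, Nakahira and Qu (2025). It stabilizes an unknown partially observed system from repeated rollouts, using excitation energy linear in the output dimension. For fixed latent dimension, Proposition 5.2 achieves total cost $O(T+\sqrt{nT})$ on one trajectory, and this order is optimal. Their focus, a large state dimension, is complementary to ours.

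**Learning LQG Controllers.** Upper and lower bounds on regret or excess cost appear in Lale et al. (2020), Ziemann and Sandberg (2022), Lee et al. (2026) and Liu (2026). These results describe horizons long enough to estimate the relevant parameters. Our main regime is $T\ll n$, where $\sqrt{nT}$ is the entire leading cost rather than a correction to the cost of an informed controller. Bounding a policy's information by its own cost is an idea used by Simchowitz and Foster (2020) and by Ziemann and Sandberg.

**Large Antenna Arrays.** The usefulness of a poor channel estimate is known in wireless communication. With $n$ antennas and pilot-based estimates, transmit power can scale as $n^{-1/2}$ (Ngo et al., 2013), and decoded data can serve as further pilots (Ma and Ping, 2014). Our algorithms bring both ideas into a feedback loop.

**Filtering and Covariance Tools.** Comparing a nonlinear filter with a Kalman filter through the van Trees inequality goes back to Bobrovsky and Zakai (1976). Our new ingredient is a sharp bound on the information left after integrating out $\Phi$, valid under arbitrary feedback (Lemma 4.5). We also use ideas from covariance assignment (Hotz and Skelton, 1987) and from energy-gain bounds for Kalman filters (Hassibi and Kailath, 2001). We prove the versions we need.

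## 2 Preliminaries and The Problem Setup

In (1), let $x_t\in\mathbb R^r$, $u_t\in\mathbb R^m$, $C_0\in\mathbb R^{p\times r}$, $\Phi^\top\Phi=I_p$ and $n>p$. We take $x_0=0$ and independent noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $\eta_t\sim\mathcal N(0,I_n)$. Write $z_t=C_0x_t$ and $\zeta_t=(x_t,u_t)$.

**Assumption 2.1.** $(A,B)$ is controllable and $(A,C_0)$ is observable. Moreover, $B$ has full column rank, $C_0$ has full row rank, and $\Sigma_w\succ0$.

**High-dimensional Control Problem (`HDCTRL`):** The controller knows everything except $\Phi$. A policy $\pi$ chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and an independent random seed $\omega$. Given $W=Q\oplus R$ with $Q\succ0$ and $R\succeq0$, define

$$\mathrm{Cost}=\sum_{t=0}^T\zeta_t^\top W\zeta_t,\qquad J(\pi,\Phi)=\mathbb E\,\mathrm{Cost},\qquad J^*(n,T)=\inf_\pi\sup_\Phi J(\pi,\Phi).$$

Our answers involve two objects that do not depend on $n$.

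**The reference filter.** Let $P_t(\theta)$ be the error covariance of the Kalman estimate of $x_t$ from measurements $z_s+\nu_s$, $s\le t$, with white noise $\nu_s\sim\mathcal N(0,\theta I_p)$. Set $\mathcal P_T(\theta)=\sum_{t=1}^T\operatorname{tr}P_t(\theta)$.

A *path* is a deterministic sequence $h=(h_0,\dots,h_t)$ in $\mathbb R^r$ with $h_0=0$. Its action is $\mathcal A(h)=\sum_{s<t}\|\Sigma_w^{-1/2}(h_{s+1}-Ah_s)\|^2$. Taking a Schur complement in the posterior precision matrix gives

$$v^\top P_t(\theta)^{-1}v=\min\{\mathcal A(h)+\theta^{-1}\|C_0h\|^2:\ h_t=v\}. \tag{3}$$

Choose $L$ with $\rho(A-LC_0)<1$. Writing $h_{s+1}=(A-LC_0)h_s+LC_0h_s+(h_{s+1}-Ah_s)$ gives

$$\|h\|^2\lesssim\mathcal A(h)+\|C_0h\|^2. \tag{4}$$

For $t,\theta\ge1$, it follows that $P_t(\theta)\preceq c\theta I$. The measurement update also gives $P_t(\theta)^{-1}\preceq\Sigma_w^{-1}+C_0^\top C_0$. Hence

$$T\lesssim\mathcal P_T(\theta)\lesssim\theta T. \tag{5}$$

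**The semidefinite programs.** Suppose $\rho(A)>1$. Let the columns of $U$ be a basis of the invariant subspace for the eigenvalues of modulus greater than one, so that $AU=UA_u$. Define

$$\mathcal I(V)=\sum_{j\ge0}(C_0UA_u^{-j})^\top V(C_0UA_u^{-j}),\qquad \Pi(V)=U\mathcal I(V)^{-1}U^\top\oplus0_{m\times m}.$$

By observability, $\mathcal I(V)\succ0$ whenever $V\succ0$. The stationary state-input covariances of the noiseless plant form the cone

$$\mathcal Z=\{Z\succeq0:\ Z^{xx}=[A\ B]\,Z\,[A\ B]^\top\},$$

where $Z^{xx}$ is the state block. Put $\mathcal C(Z)=C_0Z^{xx}C_0^\top$ and

$$\gamma_N=\inf\Big\{\sum_{k=1}^N\operatorname{tr}(WZ_k):\ Z_k\in\mathcal Z,\ \ Z_k\succeq\tfrac1N\Pi(V_k),\ \ V_k=\mathcal C(Z_1+\dots+Z_k)\Big\}. \tag{6}$$

The constraints include $\mathcal I(V_k)\succ0$. By Schur complements, (6) is a semidefinite program.

We record two facts. First, $\operatorname{tr}Z\lesssim\operatorname{tr}(WZ)$ on $\mathcal Z$, because $B$ is injective and $Q\succ0$. Second, stabilizing state feedback plus white input noise gives a positive definite element of $\mathcal Z$. Scaling it shows that (6) is feasible and provides a fixed $Z_*\in\mathcal Z$ with $Z_*\succ\Pi(I)$.

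## 3 Control with Weakly Aligned Projections

### 3.1 The Proposed Algorithms

Fix $K$ with $\rho(A+BK)<1$. By controllability, there are inputs $\bar u_0,\dots,\bar u_{t_0-1}$ whose noiseless response satisfies $\bar x_{t_0}=0$ and $C_0\bar x_{s_i}=e_i$ at some times $s_1<\dots<s_p<t_0$. We call $\sqrt{\mathcal E}\,\bar u$ the *pulse of energy* $\mathcal E$.

> **Algorithm 1: Pulse Calibration Control (Pulse-CTRL)**
>
> **Inputs:** energy $\mathcal E$; noise level $\theta$.
> 1. Apply the pulse and form the read-out $G_0=\mathcal E^{-1/2}[y_{s_1},\dots,y_{s_p}]$.
> 2. From time $t_0$, run the reference filter on $G_0^\top y_t$, initialized as if $x_{t_0}=0$. Call its estimate $\check x_t$.
> 3. Apply $u_t=K\check x_t$.

The exact constant requires a read-out that improves over time. We use the following building block.

**Lemma 3.1.** *Let $\rho(A)>1$, $V\succ0$ and $Z\in\mathcal Z$ with $Z\succ\Pi(V)$. Consider the plant without process noise, with $z_t$ measured in white Gaussian noise of covariance $V^{-1}$. Some stabilizing LTI controller, driven by the measurements and by internal white Gaussian noise, gives $\zeta_t$ the stationary covariance $Z$.*

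A *plan* consists of a number $\delta>0$, positive fractions $\beta_0,\dots,\beta_N$ summing to one, and matrices $Z'_0,\dots,Z'_N\in\mathcal Z$ such that

$$Z_k'\succ\beta_k\Pi(V_k'),\qquad V_k'=\delta I+\sum_{j<k}\mathcal C(Z_j'). \tag{7}$$

Write $\mathcal E_n=\sqrt{nT}$, $\lambda=\sqrt{n/T}$ and $\ell=\lceil\sqrt{\log\min(\lambda,T)}\rceil$.

> **Algorithm 2: Self-Calibrating Control (Self-CTRL)**
>
> **Inputs:** a plan; threshold $M$.
> 1. Apply the pulse of energy $\mathcal E=\delta\mathcal E_n$. Give time $s_i$ the label $\hat z_{s_i}=\sqrt{\mathcal E}e_i$.
> 2. Divide the remaining times into epochs $k=0,\dots,N$ of lengths $\beta_kT+O(\ell)$, all but the last divisible by $\ell$.
> 3. At the start of epoch $k$, form $G_k=\big(\sum_{s\text{ labelled}}y_s\hat z_s^\top\big)(\mathcal E_nV_k')^{-1}$.
> 4. During the epoch, feed $G_k^\top y_t$ to the controller of Lemma 3.1 for $(V_k',Z_k'/\beta_k)$. Start it from rest and multiply its internal noise by $\sqrt\lambda$.
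> 5. After the epoch, cut it into windows of length $\ell$. In each window, fit a noiseless trajectory with the applied inputs and a free initial state to $G_k^\top y_t$ by least squares. Use its outputs as the labels $\hat z_t$.
> 6. *Safeguard:* run the filter of Algorithm 1 with $\theta=n/\mathcal E$ in the background. If a proposed input would make $\sum_{s=t_0}^t\|u_s-K\check x_s\|^2$ exceed $M\mathcal E_n$, use $u_t=K\check x_t$ from then on.

Both algorithms use only inner products of observations, so their cost distributions do not depend on $\Phi$.

### 3.2 Cost of the Algorithms

**Theorem 3.2.** *There is $c_1$ such that, for all $n>p$ and $T,\theta\ge1$, Pulse-CTRL with $\mathcal E=\max\{n/\theta,c_1T\}$ satisfies*
$$\sup_\Phi J(\pi,\Phi)\lesssim n/\theta+\mathcal P_T(\theta).$$

**Theorem 3.3.** *Let $\rho(A)>1$, $T\to\infty$ and $T/n\to0$. For each $N$, there are a plan and a threshold with which Self-CTRL satisfies*
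$$\limsup\ \sup_\Phi\frac{J(\pi,\Phi)}{\sqrt{nT}}\le\gamma_N+cN^{-1/3}.$$

### 3.3 Proof Ideas of Theorems 3.2 and 3.3

We begin with a heuristic for $x_{t+1}=ax_t+u_t+w_t$, with $|a|>1$, $C_0=1$ and cost $\sum x_t^2$. When $1\ll\mathcal E\ll n$, the vector $G_0$ is almost orthogonal to $\Phi$. Nevertheless $G_0^\top\Phi\approx1$, so $G_0^\top y_t$ measures $x_t$ with accurately known gain and noise variance about $n/\mathcal E$. Control through this sensor costs about $(a^2-1)n/\mathcal E$ per step. Optimizing $\mathcal E$ gives the total $2\sqrt{(a^2-1)nT}$.

The control errors can be reconstructed in hindsight, so they can serve as further calibration pulses. The accumulated energy then obeys $\dot{\mathcal E}=(a^2-1)n/\mathcal E$, which gives $\sqrt{2(a^2-1)nT}$. Program (6) is the matrix version of this equation.

One difficulty in the proofs is that a rare calibration error destabilizes the loop, and this event counts in the expected cost. The next lemma handles it.

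**Lemma 3.4.** *There is $c_1$ with the following property. Let $\theta\ge1$ and $\mathcal E\ge\max\{n/\theta,c_1T\}$, run Steps 1 and 2 of Algorithm 1, and put $\Delta=G_0^\top\Phi-I$.*

*(a) $\Delta$ is centered Gaussian with $\mathbb E\|\Delta\|^2\lesssim1/\mathcal E$. On $[t_0,T]$ we have $\|x-\check x\|\le\varrho+c\|\Delta\|\|x\|$, where $\varrho$ does not depend on the inputs after the pulse and $\|\varrho\|_{L^8}^2\lesssim\mathcal P_T(\theta)$.*

*(b) If $u_t=K\check x_t+b_t$ after the pulse, with $\|b\|^2\le\mathcal B$ surely, then $\|\mathrm{Cost}\|_{L^2}\lesssim\mathcal E+\mathcal P_T(\theta)+\mathcal B$.*

The proofs are in Appendix A.

## 4 Lower Bounds

We now show that nonlinear processing and adaptive excitation cannot improve these guarantees. Let $\bar J(\pi)$ be the average of $J(\pi,\Phi)$ over uniformly distributed $\Phi$.

**Theorem 4.1.** *(a) For all $n>p$, $T\ge1$ and $\pi$,*
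$$\bar J(\pi)\gtrsim\inf_{\theta\ge1}\{n/\theta+\mathcal P_T(\theta)\}.$$
*(b) If $\rho(A)>1$, $T/\log n\to\infty$ and $T/n\to0$, then $\liminf\inf_\pi\bar J(\pi)/\sqrt{nT}\ge\gamma_N$ for every $N$.*

Part (a) and Theorem 3.2 prove (2). The matching bounds have the following consequences.

**Corollary 4.2 (Rates).**

1. *If $\rho(A)<1$, then $J^*\asymp T$.*
2. *If $\rho(A)=1$ and the largest Jordan block on the unit circle has size $k$, then*
$$J^*\asymp T\min\Big\{T^{2k-1},\,(1+n/T)^{\frac{2k-1}{4k-1}}\Big\}.$$
3. *If $\rho(A)>1$, there is $c_2$ such that $J^*\asymp T+\sqrt{nT}$ for all $T\ge c_2\log n$.*

**Corollary 4.3 (Exact constant).** *Let $\rho(A)>1$. The limit $\gamma=\lim_N\gamma_N$ exists, with $0\le\gamma-\gamma_N\le cN^{-1/3}$ and $0<\gamma_1\le\gamma\le\sqrt2\gamma_1$. If $T/\log n\to\infty$ and $T/n\to0$, then*
$$J^*(n,T)=(\gamma+o(1))\sqrt{nT}.$$
*If $A$ is symmetric with eigenvalues $a_i$, $B=C_0=Q=I$ and $R=0$, then*
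$$\gamma=\sum_{|a_i|>1}\sqrt{2(a_i^2-1)}.$$

A policy this cheap cannot find the column space.

**Proposition 4.4.** *For uniform $\Phi$, every unit vector $\hat v$ computed from the data of a policy $\pi$ satisfies $\mathbb E\|\Phi^\top\hat v\|^2\lesssim(1+\bar J(\pi))/n$. For a policy of cost $O(\sqrt{nT})$, this is $O(\sqrt{T/n})$.*

The next lemma is the core of Theorem 4.1. It says that an unknown observer acts like a known one with information matrix at most about $\bar V_t/n$, where $\bar V_t=\mathbb E\sum_{s\le t}z_sz_s^\top$.

**Lemma 4.5.** *Let $\Phi$ be uniform, $\bar J(\pi)<\infty$, $d=n-p$ and $1\le t\le T$. For a nonzero path $h$, put $g_s=C_0h_s$ and*
$$\Gamma_s=\sum_{j\le s}\|g_j\|^2,\qquad\Theta=\sum_{s\le t}g_s^\top\bar V_tg_s,\qquad\Lambda=\sum_{s\le t}\Gamma_s\,\mathbb E\|z_s\|^2.$$
*There is $\phi\in[0,\sqrt{\Gamma_t}]$ such that, for all $\alpha\in\mathbb R^r$ and all square-integrable $\psi=\psi(y_0,\dots,y_t,\omega)$,*
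$$\mathbb E(\alpha^\top x_t+\psi)^2\ge\frac{(\alpha^\top h_t)^2}{\mathcal A(h)+\phi^2}. \tag{8}$$
*If $t\le d$, then moreover*
$$\sqrt d\,\phi\le\sqrt\Theta+c\sqrt{\Gamma_t+\Lambda}. \tag{9}$$

The coefficient of $\sqrt\Theta$ is exactly one, which gives the sharp constant. The proofs are in Appendices B and C.

## 5 Overshoot and Unknown Latent Models

We next ask how far an unstable state must travel.

**Proposition 5.1.** *If $\rho(A)>1$ and $c_2\log n\le T\le n^{1/3}$, then*
$$\inf_\pi\sup_\Phi\max_{t\le T}\big(\mathbb E\|x_t\|^2\big)^{1/2}\asymp(n/\log n)^{1/4}.$$

Knowledge of the latent model is not needed for the unstable rate.

**Proposition 5.2.** *Let $\mathcal S$ be a compact set of triples $(A,B,C_0)$ of common dimensions satisfying Assumption 2.1. For all $n>p$ and $T\ge1$, a single policy has expected cost at most $c_{\mathcal S}(T+\sqrt{nT})$ for every triple in $\mathcal S$ and every $\Phi$.*

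By Corollary 4.2, this order is optimal when $\mathcal S$ contains an unstable system and $T\ge c_2\log n$. Both propositions are proved in Appendix D.

## 6 Conclusions and Future Directions

The column space that makes identification expensive need not be learned for control. Its effect on the cost is given, up to constants, by a one-parameter tradeoff involving a low-dimensional Kalman filter. For unstable systems with $\log n\ll T\ll n$, we also found the leading constant.

Our results assume isotropic Gaussian sensor noise and a fixed latent dimension. We have not determined the exact constants for marginal systems, for $T\asymp n$, or for an unknown latent model.

## References

- Anderson, B. D. O. and Moore, J. B. *Optimal Filtering.* Prentice-Hall, 1979.
- Bobrovsky, B. Z. and Zakai, M. A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inf. Theory*, 1976.
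- Gallego, J. A., Perich, M. G., Chowdhury, R. H., Solla, S. A. and Miller, L. E. Long-term stability of cortical population dynamics underlying consistent behavior. *Nature Neuroscience*, 2020.
- Hassibi, B. and Kailath, T. $H^\infty$ bounds for least-squares estimators. *IEEE Trans. Autom. Control*, 2001.
- Hotz, A. and Skelton, R. E. Covariance control theory. *Int. J. Control*, 1987.
- Lale, S., Azizzadenesheli, K., Hassibi, B. and Anandkumar, A. Adaptive control and regret minimization in linear quadratic Gaussian (LQG) setting. arXiv:2003.05999, 2020.
- Lee, B. D., Tsiamis, A., Matni, N., Morari, M. and Lygeros, J. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- Liu, Z. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
- Ma, J. and Ping, L. Data-aided channel estimation in large antenna systems. *IEEE Trans. Signal Process.*, 2014.
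- Ngo, H. Q., Larsson, E. G. and Marzetta, T. L. Energy and spectral efficiency of very large multiuser MIMO systems. *IEEE Trans. Commun.*, 2013.
- Simchowitz, M. and Foster, D. Naive exploration is optimal for online LQR. *ICML*, 2020.
- Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Zhang, Y., Talebi, S. and Li, N. Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML*, 2024. arXiv:2405.06089.
- Zhang, Z., Nakahira, Y. and Qu, G. Stabilizing linear systems under partial observability: sample complexity and fundamental limits. arXiv:2503.16756, 2025.
- Ziemann, I. and Sandberg, H. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## A Upper Bounds for `HDCTRL` — Proofs of Theorems 3.2 and 3.3

Theorem 3.2 follows from Lemma 3.4(b) with $b=0$, together with (5). We now prove Theorem 3.3.

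**Step 1: From the program to a plan.** Define an increasing sequence by $\sigma_0=0$ and $\sigma_k(\sigma_k-\sigma_{k-1})=1/N$. Then $\sigma_N^2=2-\sum_k(\sigma_k-\sigma_{k-1})^2$, and each increment is at most $N^{-1/2}$. Thus

$$2-\sqrt{2/N}\le\sigma_N^2\le2. \tag{10}$$

If $Z$ is feasible for $\gamma_1$, then $Z_k=(\sigma_k-\sigma_{k-1})Z$ is feasible for $\gamma_N$. Hence $\gamma_N\le\sqrt2\gamma_1$.

Set $\delta=N^{-1/3}$ and take a feasible $(Z_k)$ of value at most $\gamma_N+\delta$. The set $\mathcal K=\{k:\|\mathcal C(Z_k)\|>\delta\}$ has at most $c/\delta$ elements. We move these large terms to the start:

$$Z_0'=\delta Z_*+\sum_{k\in\mathcal K}Z_k,\qquad Z_k'=\begin{cases}Z_*/(N\delta),&k\in\mathcal K,\\ Z_k+\delta Z_*/N,&k\notin\mathcal K,\ k\ge1.\end{cases}$$

Take $\beta_0=\delta^2/(1+\delta^2)$ and $\beta_k=1/(N(1+\delta^2))$ for $k\ge1$. Since $\Pi(V_k')\preceq\Pi(I)/\delta$, condition (7) holds for $k=0$ and for $k\in\mathcal K$. For the other indices it holds because $V_k'\succeq\delta I+V_{k-1}\succeq V_k$, with $V_0=0$. Moreover,

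$$\sum_{k=0}^N\operatorname{tr}(WZ_k')\le\gamma_N+c\Big(\delta+\frac1{N\delta^2}\Big)\le\gamma_N+cN^{-1/3}. \tag{11}$$

In Steps 2 to 4 the plan is fixed and the safeguard is off. Let $S$, $\hat S$ and $H$ have columns $z_s$, $\hat z_s$ and $\eta_s$ at the labelled times. We show by induction that, at the start $\tau$ of epoch $k$,

$$SS^\top=\mathcal E_n(V_k'+o_P(1)),\qquad\|\hat S-S\|_F^2=o_P(\mathcal E_n),\qquad\|x_\tau\|^2=o_P(\mathcal E_n). \tag{12}$$

For $k=0$ this follows from the definition of the pulse.

**Step 2: Read-out guarantee.** The labelled times are deterministic, so $H$ is a standard Gaussian matrix with at most $T$ columns. Its singular values are $\sqrt n+O_P(\sqrt T)$ (Vershynin, 2018), and $\|\Phi^\top H\|^2=O_P(T)$. Since $T\ll\mathcal E_n\ll n$, the matrix $Y=\Phi S+H$ satisfies

$$\|Y^\top Y/n-I\|=o_P(1),\qquad\|\Phi^\top Y-S\|=o_P(\sqrt{\mathcal E_n}).$$

These operator norm bounds apply however $\hat S$ depends on $H$. With $G_k=Y\hat S^\top(\mathcal E_nV_k')^{-1}$ and (12), they give

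$$G_k^\top\Phi=I+o_P(1),\qquad G_k^\top G_k=\lambda\big((V_k')^{-1}+o_P(1)\big). \tag{13}$$

**Step 3: Trajectory guarantee.** During the epoch, write $G_k^\top\eta_t=(G_k^\top G_k)^{1/2}\chi_t$, where the $\chi_t$ are independent standard Gaussians, independent of the past.

Let $\zeta^\circ$ be the trajectory of the same closed loop started from rest, with the same internal noise, no process noise, and measurements $C_0x_t^\circ+\sqrt\lambda(V_k')^{-1/2}\chi_t$. Then $\zeta^\circ/\sqrt\lambda$ is the output of a fixed stable Gaussian system. By the ergodic theorem and Lemma 3.1,

$$\sum_t\zeta_t^\circ\zeta_t^{\circ\top}=\mathcal E_n(Z_k'+o_P(1)).$$

Its terminal state is $O_P(\sqrt\lambda)$. Stability and (13) give

$$\|\zeta-\zeta^\circ\|\le O(1)(\|x_\tau\|+\|w\|)+o_P(\sqrt\lambda)\|\chi\|+o_P(1)\|\zeta\|,$$

and the same bound holds for the difference of the terminal states. Absorbing the last term shows that both differences are $o_P(\sqrt{\mathcal E_n})$. Therefore $\sum_t\zeta_t\zeta_t^\top=\mathcal E_n(Z_k'+o_P(1))$ over the epoch. This propagates the first and third claims of (12).

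**Step 4: Label guarantee.** In one window, the stacked outputs have the form $z=\mathcal Ox_{\rm first}+\mathcal Tu+\mathcal T'w$, with $\|\mathcal T'\|\le e^{c\ell}$. Let $\mathcal Q$ be the orthogonal projector onto the range of $\mathcal O$. Its rank is at most $r$. With $\tilde y_t=G_k^\top y_t$, the least squares fit satisfies

$$\hat z-z=\mathcal Q(\tilde y-z)-(I-\mathcal Q)\mathcal T'w.$$

Over the whole epoch, $\tilde y-z$ differs from $\sqrt\lambda(V_k')^{-1/2}\chi$ by $o_P(\sqrt{\mathcal E_n})$. The total squared label error is therefore

$$O_P(\lambda T/\ell)+O_P(Te^{2c\ell})+o_P(\mathcal E_n)=o_P(\mathcal E_n).$$

This completes the induction. The pulse costs at most $c\delta\mathcal E_n+O_P(1)$. By (11), the unguarded cost is at most $(\bar\gamma+o_P(1))\mathcal E_n$, where $\bar\gamma=\gamma_N+cN^{-1/3}$.

**Step 5: From probability to expectation.** In this step, constants may depend on the plan but not on $M$. Lemma 3.4 applies for large $n$, and $\mathcal P_T(\theta)\lesssim\mathcal E_n$ by (5). Along the unguarded trajectory, part (a) gives

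$$\|u-K\check x\|\lesssim(1+\|\Delta\|)\|\zeta\|+\varrho.$$

With probability tending to one, the first term is at most $c\sqrt{\mathcal E_n}$. For large $M$, Markov's inequality for $\varrho^8$ shows that the safeguard fires with probability at most $cM^{-4}+o(1)$. If it does not fire, the guarded and unguarded trajectories coincide.

Part (b) gives $\|\mathrm{Cost}\|_{L^2}\lesssim M\mathcal E_n$ for the guarded policy. By Cauchy–Schwarz, $\limsup J/\mathcal E_n\le\bar\gamma+c/M$. Taking $M$ large finishes the proof. ∎

### A.1 Supporting Details

**Proof of Lemma 3.4.** Let $\mathcal F$ be the linear map from measurements to estimates in the reference filter with zero inputs. We first show that $\|\mathcal F\|\lesssim1$, uniformly in $T$ and $\theta\ge1$.

Let $\mathcal L$ map measurements to innovations. In the reference model, the measurement sequence has covariance at least $\theta I$. The innovation sequence has covariance at most $c\theta I$. Hence $\|\mathcal L\|\lesssim1$. The gains $L_t=P_t(\theta)C_0^\top/\theta$ are also bounded. For any measurement sequence $v$, with innovations $\iota=\mathcal Lv$, the one-step predictions $h$ satisfy

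$$h_{t+1}-Ah_t=AL_t\iota_t,\qquad C_0h=v-\iota.$$

By (4), $\|h\|\lesssim\|v\|$. The estimates are $h_t+L_t\iota_t$, so $\|\mathcal F\|\lesssim1$.

*(a)* The claim about $\Delta$ holds because the pulse has fixed length. For the same reason, $\|G_0\|_{L^8}^2\lesssim1+n/\mathcal E\lesssim\theta$. After the pulse, the filter receives $z_t+\Delta z_t+\nu_t$, where $\nu_t=G_0^\top\eta_t$. By linearity,

$$x-\check x=e-\mathcal F\nu-\mathcal F\Delta C_0x,$$

where $e$ is a fixed linear function of $x_{t_0}$ and the later process noise.

In the reference model, process noise and measurement noise contribute independently to the error. Each therefore contributes at most $\mathcal P_T(\theta)$, and in particular $\theta\|\mathcal F\|_F^2\le\mathcal P_T(\theta)$. The actual $x_{t_0}$ is centered Gaussian with bounded covariance. It adds a bounded initial error and inflates the covariance of the first disturbance by a bounded factor. Hence $\mathbb E\|e\|^2\lesssim\mathcal P_T(\theta)$.

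Given $G_0$, the sequence $\nu$ is white Gaussian with covariance $G_0^\top G_0$. Equivalence of Gaussian moments now proves (a), with $\varrho=\|e\|+\|\mathcal F\nu\|$.

*(b)* The closed loop is
$$x_{t+1}=(A+BK)x_t-BK(x_t-\check x_t)+Bb_t+w_t.$$
Thus $x=x^\circ+\mathcal H\Delta C_0x$, where $\mathcal H$ is strictly causal, $\|\mathcal H\|\lesssim1$, and

$$\|x^\circ\|\lesssim D:=\varrho+\|w\|+\|x_{t_0}\|+\sqrt{\mathcal B}.$$

By strict causality, the Neumann series for $x$ terminates after at most $T$ steps. Together with (a), this gives

$$\|\zeta\|\lesssim D\sum_{j=0}^{T+1}(c\|\Delta\|)^j.$$

Gaussian moment bounds give $\|\Delta\|_{L^{8j}}\lesssim\sqrt{j/\mathcal E}$. If $c_1$ is large, the $j$th summand has $L^8$ norm at most $2^{-j}$. Hölder's inequality yields $\|\zeta\|_{L^4}^2\lesssim\mathcal P_T(\theta)+\mathcal B$. The pulse adds $O(\mathcal E)$ to $\|\mathrm{Cost}\|_{L^2}$. ∎

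**Proof of Lemma 3.1.** Let $P_\varepsilon$ be the steady-state filtering error covariance for process noise $\varepsilon BB^\top$ and measurement noise $V^{-1}$. For a minimal system, this filter exists and is stable, and $P_\varepsilon$ is monotone in $\varepsilon$ (Anderson and Moore, 1979). Let $P_0$ be its limit as $\varepsilon\downarrow0$.

*Step 1: $P_0\oplus0\preceq\Pi(V)$.* Assume $P_0\ne0$. The limit solves the Riccati equation without process noise. A measurement update preserves the range of a covariance, so $P_0$ and $AP_0A^\top$ have the same range. We can therefore write $P_0=U_1\mathcal J^{-1}U_1^\top$, with $U_1$ injective, $\mathcal J\succ0$, $AU_1=U_1A_1$ and $A_1$ invertible. The Riccati equation becomes

$$\mathcal J=A_1^{-\top}\mathcal JA_1^{-1}+U_1^\top C_0^\top VC_0U_1.$$

If $A_1v=\mu v$ with $v\ne0$, observability gives $(1-|\mu|^{-2})v^*\mathcal Jv>0$, so $|\mu|>1$. Hence $U_1=US$ for some $S$, and iterating the equation gives $\mathcal J=S^\top\mathcal I(V)S$. The claim follows from $S(S^\top\mathcal IS)^{-1}S^\top\preceq\mathcal I^{-1}$.

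*Step 2: The controller.* For small $\varepsilon$, the matrix $Z-(P_\varepsilon\oplus\varepsilon I)$ is positive definite. Write it as

$$\begin{bmatrix}X&XK_1^\top\\K_1X&K_1XK_1^\top+D\end{bmatrix},\qquad X,D\succ0.$$

With $P_\varepsilon^-=AP_\varepsilon A^\top+\varepsilon BB^\top\succeq P_\varepsilon$, the condition $Z\in\mathcal Z$ reads

$$X=(A+BK_1)X(A+BK_1)^\top+BDB^\top+(P_\varepsilon^--P_\varepsilon). \tag{14}$$

Testing (14) on left eigenvectors and using controllability gives $\rho(A+BK_1)<1$.

Apply $u_t=K_1\hat x_t+v_t+v_t'$, with independent white Gaussian noises $v_t,v_t'$ of covariances $D$ and $\varepsilon I$. Here $\hat x_t$ comes from the steady-state filter, which treats $v_t$ as known and $Bv_t'$ as process noise. The loop is stable by separation. The stationary covariance of $\hat x_t$ solves (14), so it equals $X$. The filtering error is independent of $(\hat x_t,v_t,v_t')$, so $\zeta_t$ has covariance $Z$. ∎

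## B Lower Bounds for `HDCTRL` — Proof of Theorem 4.1

**Part (a).** Assume $\bar J(\pi)<\infty$ and put $\bar{\mathcal E}=\operatorname{tr}\bar V_T\lesssim\bar J(\pi)$. In Lemma 4.5, both $\Theta$ and $\Lambda$ are at most $\Gamma_t\bar{\mathcal E}$. Hence, for a large constant $c\ge1$, every path satisfies $\phi^2\le\Gamma_t/\theta$ with

$$\theta=\max\Big\{1,\frac d{c(T+\bar{\mathcal E})}\Big\}.$$

Indeed, if $\theta>1$ then $T\le d$ and (9) applies. If $\theta=1$, we use $\phi^2\le\Gamma_t$.

Optimizing (8) over paths and using (3) gives $\mathbb Ex_tx_t^\top\succeq P_t(\theta)$. Thus $\bar J(\pi)\gtrsim\mathcal P_T(\theta)\gtrsim T$. Finally, $n/\theta\le p+c(T+\bar{\mathcal E})\lesssim\bar J(\pi)$. ∎

**Part (b).** It suffices to consider a sequence of policies along which $\bar J/\mathcal E_n$ converges to a finite limit.

**Step 1: Limiting covariances.** Set $\tau_0=0$. By averaging, there are integers $\tau_k\in[kT/N-\sqrt T,kT/N]$ with $\mathbb E\|x_{\tau_k}\|^2=O(\mathcal E_n/\sqrt T)$. Define

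$$Z_k^{(n)}=\mathcal E_n^{-1}\sum_{\tau_{k-1}\le t<\tau_k}\mathbb E\zeta_t\zeta_t^\top.$$

These matrices are bounded, because $Bu_t=x_{t+1}-Ax_t-w_t$ and $B$ is injective. Pass to a subsequence on which they converge to limits $Z_k$.

Sum the identity $\mathbb Ex_{t+1}x_{t+1}^\top=[A\ B]\,\mathbb E\zeta_t\zeta_t^\top[A\ B]^\top+\Sigma_w$ over a block. The boundary and noise terms are $o(\mathcal E_n)$, so $Z_k\in\mathcal Z$. Define $V_k$ as in (6).

**Step 2: The information constraint.** Choose $q<1$ with $\|A_u^{-j}\|^2\lesssim q^j$, and put $\mu_t=\sum_{s\le t}q^{t-s}\mathbb E\|z_s\|^2$. Then $\sum_t\mu_t=O(\mathcal E_n)$. Since $T/\log n\to\infty$, all but $o(T)$ times satisfy both $\mu_t\le\mathcal E_n/\sqrt T$ and $q^t\le1/n$.

Fix such a time $t$ in block $k$. For $v\ne0$, take $h_s=UA_u^{s-t}v$ for $1\le s\le t$. Only the first step of this path has nonzero action. We obtain

$$\mathcal A(h)\lesssim\|v\|^2/n,\qquad\Gamma_t+\Lambda\lesssim(1+\mu_t)\|v\|^2,\qquad\Theta\le\mathcal E_n\big(v^\top\mathcal I(V_k)v+o(1)\|v\|^2\big).$$

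Fix $\varepsilon>0$. For large $n$, uniformly over these $t$ and $v$, (9) gives

$$\mathcal A(h)+\phi^2\le\frac{\mathcal E_n}n\,v^\top(\mathcal I(V_k)+\varepsilon I)v.$$

Apply (8) with $\psi$ an arbitrary linear function of $u_t$, and optimize over $v$:

$$\mathbb E\zeta_t\zeta_t^\top\succeq\frac n{\mathcal E_n}\,U(\mathcal I(V_k)+\varepsilon I)^{-1}U^\top\oplus0.$$

**Step 3: Feasibility.** Sum over the $T/N-o(T)$ such times in the block, and use $\mathcal E_n^2=nT$. In the limit,
$$Z_k\succeq\tfrac1NU(\mathcal I(V_k)+\varepsilon I)^{-1}U^\top\oplus0.$$
Since $U$ is injective, letting $\varepsilon\downarrow0$ shows that $\mathcal I(V_k)\succ0$ and $Z_k\succeq\Pi(V_k)/N$. Hence $\lim\bar J/\mathcal E_n\ge\sum_k\operatorname{tr}(WZ_k)\ge\gamma_N$. ∎

### B.1 Proof of Lemma 4.5

**Step 1: A shift invisible to the controller.** Replace $w_s$ by $w_s+\varepsilon(h_{s+1}-Ah_s)$ for $s<t$, and $\eta_s$ by $\eta_s-\varepsilon\Phi g_s$ for $s\le t$. By induction, the observations and inputs up to time $t$ are unchanged, while $x_s$ becomes $x_s+\varepsilon h_s$.

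The score of this Gaussian shift is $a-f$, where

$$a=\sum_{s<t}w_s^\top\Sigma_w^{-1}(h_{s+1}-Ah_s),\qquad f=\sum_{s\le t}\eta_s^\top\Phi g_s.$$

These are independent centered Gaussians with variances $\mathcal A(h)$ and $\Gamma_t$. The Gaussian likelihood ratio is differentiable in $L^2$ at $\varepsilon=0$, so

$$\mathbb E[(a-f)(\alpha^\top x_t+\psi)]=\alpha^\top h_t.$$

Let $\mathcal G=\sigma(\omega,w_0,\dots,w_{t-1},y_0,\dots,y_t)$. The variables $a$, $\psi$ and $x_0,\dots,x_t$ are $\mathcal G$-measurable. We may therefore replace $f$ by $\bar f=\mathbb E[f\mid\mathcal G]$ in the last display, and $\mathbb Ea\bar f=\mathbb Eaf=0$. Cauchy–Schwarz gives (8), with $\phi^2=\mathbb E\bar f^2\le\Gamma_t$.

**Step 2: An identity for the posterior of $\Phi$.** Given $\Phi$, the likelihood of the variables generating $\mathcal G$ is proportional to $\exp(-\frac12\sum_s\|y_s-\Phi z_s\|^2)$. Since $\|\Phi z_s\|=\|z_s\|$, the posterior is the uniform law tilted by $\exp\operatorname{tr}(F^\top\Phi)$, where $F=\sum_{s\le t}y_sz_s^\top$. We claim that

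$$d\,\mathbb E[\Phi\mid\mathcal G]=\mathbb E[(I-\Phi\Phi^\top)F\mid\mathcal G]. \tag{15}$$

Complete $\Phi$ to a Haar orthogonal matrix with columns $o_1,\dots,o_n$. For $i\le p<j$, rotating columns $i$ and $j$ preserves Haar measure. Differentiating the integral of $o_j\exp\operatorname{tr}(F^\top\Phi)$ along this rotation gives $\mathbb Eo_i=\mathbb E[o_jo_j^\top]Fe_i$ under the tilted law. Summing over $j>p$ proves (15).

Put $\xi_s=(I-\Phi\Phi^\top)y_s=(I-\Phi\Phi^\top)\eta_s$. Since $f=\sum_s(y_s^\top\Phi g_s-z_s^\top g_s)$, identity (15) yields

$$d\,\bar f=\mathbb E[\Omega\mid\mathcal G],\qquad\Omega=\sum_{s,j\le t}(\xi_s^\top\xi_j-d\,\mathbf 1_{s=j})\,z_j^\top g_s.$$

**Step 3: Martingale bounds.** Use the filtration generated by $\Phi$, $\omega$, all process noise, and $\eta_0,\dots,\eta_s$. Then $z_s$ is predictable, and $\xi_s$ is conditionally standard Gaussian in a $d$-dimensional subspace.

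Split $\Omega=\Omega_1+\Omega_2+\Omega_3$ according to $j<s$, $j=s$ and $j>s$. Orthogonality of martingale differences gives

$$\mathbb E\Omega_1^2=d\sum_{j<s}\mathbb E(z_j^\top g_s)^2\le d\Theta,\qquad\mathbb E\Omega_2^2=2d\sum_s\mathbb E(z_s^\top g_s)^2\le2d\Lambda.$$

The remaining term is $\Omega_3=\sum_j\xi_j^\top\Xi_jz_j$, where $\Xi_j=\sum_{s<j}\xi_sg_s^\top$. Feedback makes $z_j$ depend on $\Xi_j$, so we truncate. Write $\Omega_3=\Omega_3'+\Omega_3''$, where $\Omega_3'$ keeps the terms with $\|\Xi_j\|_F^2\le2d\Gamma_j$. This condition is predictable, so $\mathbb E(\Omega_3')^2\le2d\Lambda$.

The variable $\|\Xi_j\|_F^2$ is a nonnegative combination of $\chi^2_d$ variables with total weight at most $\Gamma_j$. When $\Gamma_j>0$, convexity gives $\mathbb E\exp(\|\Xi_j\|_F^2/(4\Gamma_j))\le2^{d/2}$. So the condition fails with probability at most $(2/e)^{d/2}$. Since $\|\Xi_j\|_{L^8}\lesssim\sqrt{d\Gamma_j}$, it follows that

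$$\big\|\Xi_j\mathbf 1\{\|\Xi_j\|_F^2>2d\Gamma_j\}\big\|_{L^4}\lesssim\sqrt{\Gamma_j/d}.$$

Condition on the past in each term, then use Hölder's inequality, Cauchy–Schwarz and $t\le d$:

$$\|\Omega_3''\|_{L^{4/3}}\lesssim\sum_{j=1}^t\sqrt{\Gamma_j\,\mathbb E\|z_j\|^2/d}\le\sqrt\Lambda.$$

**Step 4: Conclusion.** Since $\|\bar f\|_{L^4}\le\|f\|_{L^4}\lesssim\sqrt{\Gamma_t}$,

$$d\phi^2=\mathbb E[\bar f\,\Omega]\le\sqrt d\,\phi\,(\sqrt\Theta+3\sqrt\Lambda)+c\sqrt{\Gamma_t\Lambda}.$$

Solving this quadratic inequality for $\sqrt d\,\phi$ gives (9). ∎

### B.2 Proof of Proposition 4.4

Compare the law of $(\omega,w,y)$ given $\Phi$ with its law when $y_t=\eta_t$. By the chain rule, the KL-divergence is $\frac12\mathbb E[\|z\|^2\mid\Phi]$. The mutual information between $\Phi$ and the data is therefore at most $\frac12\operatorname{tr}\bar V_T$.

For a fixed unit vector $v$, the even moments of $\sqrt n\,v^\top\Phi e_i$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(n(v^\top\Phi e_i)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives

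$$\tfrac n4\,\mathbb E(\hat v^\top\Phi e_i)^2\le\tfrac12\operatorname{tr}\bar V_T+\log\sqrt2.$$

Summing over $i\le p$ finishes the proof. ∎

## C Rates and Constants — Proofs of Corollaries 4.2 and 4.3

**Proof of Corollary 4.2.** We evaluate (2). Let $\Sigma_t=\sum_{j<t}A^j\Sigma_w(A^j)^\top$, so that $P_t(\theta)\preceq\Sigma_t$.

*Stable case.* The matrices $\Sigma_t$ are bounded. Take $\theta=n$ and use (5).

*Marginal case.* Here $\|\Sigma_t\|\asymp t^{2k-1}$. We claim that

$$\|P_t(\theta)\|\asymp\min\{t,\theta^{1/(2k)}\}^{2k-1}. \tag{16}$$

By (3), $\|P_t(\theta)\|$ is the maximum of $\|h_t\|^2$ over paths with $\mathcal A(h)+\theta^{-1}\|C_0h\|^2\le1$.

For the lower bound, let $l=\min\{t,\lfloor\theta^{1/(2k)}\rfloor\}$. Paths of action one that vanish up to time $t-l$ satisfy $\|h_s\|^2\le\|\Sigma_l\|$, and one of them attains equality at $s=t$. For that path, $\theta^{-1}\|C_0h\|^2\lesssim l^{2k}/\theta\le1$. Hence $\|P_t(\theta)\|\gtrsim l^{2k-1}$.

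For the upper bound, take a feasible path and extend it by zero to negative times. By (4), $\|h\|^2\lesssim\theta$. Its stable component is bounded. Let $\tilde h$ be its component in a Jordan block $A_\mu$ with eigenvalue $|\mu|=1$. For any $l\ge1$, the backward recursion and Cauchy–Schwarz give

$$\|\tilde h_{t-j}-A_\mu^{-j}\tilde h_t\|^2\lesssim l^{2k-1},\qquad0\le j<l.$$

Each coordinate of $\mu^jA_\mu^{-j}\tilde h_t$ is a polynomial $\varphi(j)$ of degree less than $k$. Such polynomials satisfy $|\varphi(0)|^2\lesssim l^{-1}\sum_{j<l}|\varphi(j)|^2$. This is trivial for $l\le k$. Otherwise, apply Cauchy–Schwarz to $\varphi(0)=\sum_{j=1}^k(-1)^{j+1}\binom kj\varphi(ij)$ and average over $1\le i\le(l-1)/k$.

Therefore $\|h_t\|^2\lesssim\theta/l+l^{2k-1}$. Taking $l=\lceil\theta^{1/(2k)}\rceil$, and also using $P_t(\theta)\preceq\Sigma_t$, proves (16). Summing over $t$ gives

$$J^*\asymp\min\Big\{T^{2k},\ \inf_{\theta\ge1}\big(n/\theta+T\theta^{(2k-1)/(2k)}\big)\Big\},$$

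which is the stated rate.

*Unstable case.* By (5), $J^*\lesssim T+\sqrt{nT}$. Inserting the path $h_s=UA_u^{s-t}v$ of Appendix B into (3) gives $\|P_t(\theta)\|\gtrsim(q^t+1/\theta)^{-1}$. If $c_2$ is large, then $q^t\le1/n$ for $t\ge T/2$. So $\mathcal P_T(\theta)\gtrsim T\min\{\theta,n\}$, and (2) gives the matching lower bound. ∎

**Proof of Corollary 4.3.** For all $N$ and $N'$, Theorems 3.3 and 4.1 give

$$\gamma_{N'}\le\liminf\frac{J^*}{\sqrt{nT}}\le\limsup\frac{J^*}{\sqrt{nT}}\le\gamma_N+cN^{-1/3}.$$

The convergence claims follow with $\gamma=\sup_N\gamma_N$. Step 1 of Appendix A gives $\gamma\le\sqrt2\gamma_1$. The constraint $Z\succeq\Pi(\mathcal C(Z))$ forces $\|Z\|\gtrsim1/\|Z\|$, so $\gamma_1>0$.

In the symmetric case, change basis so that $A$ is diagonal. Fix a feasible point of (6) and an index with $|a_i|>1$, and put $v_k=(V_k)_{ii}$ and $v_0=0$. We have

$$Z_k^{xx}\succeq\tfrac1N[A\ I]\,\Pi(V_k)\,[A\ I]^\top,\qquad(\mathcal I(V_k)^{-1})_{ii}\ge\frac1{\mathcal I(V_k)_{ii}}=\frac{1-a_i^{-2}}{v_k}.$$

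Hence $v_k(v_k-v_{k-1})\ge(a_i^2-1)/N$. By induction, $v_k\ge\sqrt{a_i^2-1}\,\sigma_k$.

Equality is feasible. Give each unstable coordinate the state-input block

$$\frac{\sqrt{a_i^2-1}\,(\sigma_k-\sigma_{k-1})}{a_i^2}\left(\begin{bmatrix}1&0\\0&0\end{bmatrix}+(a_i^2-1)\begin{bmatrix}1&-a_i\\-a_i&a_i^2\end{bmatrix}\right),$$

and set all other entries of $Z_k$ to zero. Therefore $\gamma_N=\sigma_N\sum_{|a_i|>1}\sqrt{a_i^2-1}$, and (10) finishes the proof. ∎

## D Extensions — Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Put $\mathcal E=\sqrt{n/\log n}$. For the lower bound, apply Corollary 4.2 with $Q=I$, $R=0$ and horizon $\lceil c_2\log n\rceil$. For the worst $\Phi$, the average of $\mathbb E\|x_t\|^2$ over that horizon is $\gtrsim\mathcal E$.

For the upper bound, we may assume $n$ is large. Apply the pulse of energy $\mathcal E$ a total of $l=\lceil\varepsilon\log n\rceil$ times in succession, and let $G$ be the average of the $l$ read-outs. For a small constant $\varepsilon$, the noise-driven part of the state has second moment $O(n^{1/10})$ throughout this phase. Hence $\mathbb E\|x_t\|^2\lesssim\mathcal E$ there. Moreover, $\Delta=G^\top\Phi-I$ is centered Gaussian, and

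$$\mathbb E\|\Delta\|^2\lesssim n^{1/10}/\mathcal E=o(1/T),\qquad\|G\|_{L^4}^2\lesssim1+n/(l\mathcal E)\lesssim\mathcal E.$$

Afterwards, feed $G^\top y_t$ to a fixed stabilizing LTI controller for $(A,B,C_0)$. Then $x=x^\circ+\mathcal H\Delta C_0x$, where $\mathcal H$ is a strictly causal convolution with summable kernel and $\max_t\|x_t^\circ\|_{L^4}\lesssim\sqrt{\mathcal E}$. Expanding the Neumann series at each time gives

$$\|x_t\|_{L^2}\lesssim\sqrt{\mathcal E}\Big(1+\sum_{j=1}^T(c\|\Delta\|_{L^{4j}})^j\Big)\lesssim\sqrt{\mathcal E}.$$

This is the claimed bound. ∎

**Proof of Proposition 5.2.** Constants in this proof may depend on $\mathcal S$.

**Step 1: A finite list of controllers.** Let $\bar u$ now consist of a unit impulse in channel $i$ at time $2r(i-1)$, for $i=1,\dots,m$. For a model $\mathcal M\in\mathcal S$, let $S_{\mathcal M}\in\mathbb R^{p\times2rm}$ collect the noiseless outputs at times $1,\dots,2rm$. Put $D_{\mathcal M}=S_{\mathcal M}^\top S_{\mathcal M}$.

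By the Cayley–Hamilton theorem, applied one channel at a time, a system of order at most $2r$ whose outputs vanish at these times has zero transfer function. In particular, $S_{\mathcal M}$ has rank $p$. Moreover, if $D_{\mathcal M}=D_{\mathcal M'}$ with $\mathcal M=(A,B,C_0)$, then $O=S_{\mathcal M}S_{\mathcal M'}^\dagger$ is orthogonal and $(A,B,O^\top C_0)$ is a minimal realization of the transfer function of $\mathcal M'$.

Fix a stabilizing controller for each $\mathcal M'$. By continuity and compactness, there is $\varepsilon>0$, depending on $\mathcal M'$, such that this controller stabilizes

$$\big(A,\,B,\,(S_{\mathcal M}S_{\mathcal M'}^\dagger+\Delta)^\top C_0\big)$$

with uniformly bounded $\ell_2$ gains, whenever $\mathcal M\in\mathcal S$, $\|D_{\mathcal M}-D_{\mathcal M'}\|\le3\varepsilon$ and $\|\Delta\|\le\varepsilon$. Choose finitely many such pairs $(\mathcal M_i,\varepsilon_i)$ so that every $D_{\mathcal M}$ is within $\varepsilon_i$ of some $D_{\mathcal M_i}$. Let $\varepsilon_0=\min_i\varepsilon_i$.

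**Step 2: The policy.** Let $\mathcal E=M(T+\sqrt{nT})$ for a large constant $M$. Apply $\sqrt{\mathcal E}\bar u$ and collect the observations in $Y$. If the horizon ends during this phase, the expected cost is $O(\mathcal E)$.

Otherwise, put $\hat D=(Y^\top Y-nI)/\mathcal E$. Pick $i$ with $\|\hat D-D_{\mathcal M_i}\|\le2\varepsilon_i$, or any $i$ if there is none. Run controller $i$ on $G^\top y_t$, where $G=YS_{\mathcal M_i}^\dagger/\sqrt{\mathcal E}$. Switch the input off permanently if its total energy would exceed $M\mathcal E$.

**Step 3: The cost.** Consider the event on which all of the following hold:

- $\|\hat D-D_{\mathcal M}\|\le\varepsilon_0$;
- $\|(\Phi^\top Y/\sqrt{\mathcal E}-S_{\mathcal M})S_{\mathcal M_j}^\dagger\|\le\varepsilon_0$ for every $j$;
- $\|w\|^2\le MT$ and $\sum_{t>2rm}\|G^\top\eta_t\|^2\le MT\|G\|^2$.

For large $M$, Gaussian and Bernstein tail bounds show that it fails with probability at most
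$$c\exp\big(-\min\{\mathcal E,\mathcal E^2/n,MT\}/c\big)\le ce^{-MT/c}.$$

On this event, Step 1 applies to the selected controller, and $\|G\|^2\lesssim1+n/\mathcal E$. Thus $\|\zeta\|^2\lesssim\mathcal E+MT(1+n/\mathcal E)\lesssim\mathcal E$, with constants independent of $M$. For large $M$, the input is therefore never switched off.

Off this event, the input cap gives $\mathrm{Cost}\le e^{cT}(M\mathcal E+\|w\|^2)$. By Cauchy–Schwarz, its contribution to the expectation is $O(\mathcal E)$ once $M$ is large. ∎
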